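# A short proof of asymptotic normality for Silverman's smoothed functional principal components under a sharp bias condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lakraj and Ruymgaart derived the limit laws of Silverman's smoothed functional principal components in an abstract Hilbert space by contour integrals and perturbation expansions. We give a short proof based on one exact identity for an eigenpair. The observations are i.i.d. and centered, with a finite fourth moment and simple positive covariance eigenvalues, and the smoothing parameter $\alpha(n)$ is nonrandom and tends to zero. We show that the $k$th sample eigenvalue and eigenvector both have the stated centered Gaussian limits if and only if $\sqrt n\,\|(I-T_{\alpha(n)})e_k\|\to0$. Here $e_k$ is the $k$th population eigenvector and $T_\alpha$ is the half-smoothing operator. The published rate $\alpha(n)=o(n^{-1})$ implies this condition when $e_k$ has finite roughness, and also under the bound on which the published proof relies. With moment conditions on the data alone the published statement is false, as an example shows. Our result proves it in every case in which it is true.

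*Keywords:* Functional PCA, Smoothing, Hilbert space, Central limit theorem, Eigenvalue perturbation

*2020 MSC:* 62H25, 62R10, 47A55

## 1. Introduction

Principal components are the usual means of reducing a sample of curves to a few scores; see Ramsay and Silverman [15] and Hsing and Eubank [8]. The eigenfunctions of a sample covariance operator are often rough, so it is common to regularize them. Rice and Silverman [16] subtract a roughness penalty from the variance. Silverman [17] puts the penalty in the norm instead, and proves consistency when the population components have finite roughness. Ocaña et al. [12] identify his method with ordinary principal component analysis of partially smoothed data.

Without smoothing, the limit laws go back to Dauxois et al. [2], who use resolvents. Kokoszka and Reimherr [9] deduce them from the asymptotic normality of the sample covariance operator and thereby cover dependent data. Holzmann and Wilk [7] transfer them to the supremum norm by the delta method, starting from expansions with remainder bounds [8, Chapter 5]. Bae and Polonik [1] obtain refined bounds of that kind.

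For Silverman's method, Qi and Zhao [14] work in $L^2$ and Sobolev spaces. They establish asymptotic normality by treating the bias and the variation separately. The work closest to ours is that of Lakraj and Ruymgaart [10], who treat an abstract Hilbert space. They bound the smoothing error in operator norm, enclose the sample spectrum in contours, construct the eigenprojections, and apply the expansions of Gilliam et al. [5].

We give a simpler proof of their main result, Theorem 1 of [10], and of its extensions to the smoothed components and to joint laws. Adding a rank-one projection makes the operator in the eigenvalue equation invertible. The errors in the eigenvalue and the eigenvector can then be read off exactly from a single vector, whose limit is given by Slutsky's theorem. The proof uses no contours, no perturbation series or spectral remainder bounds, and no preliminary consistency result for eigenvectors. It also needs no operator-norm rate for the smoothing error.

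The statement in [10] needs a correction. It assumes $\alpha(n)=o(n^{-1})$ and a moment condition, but its proof also uses a bound that amounts to smoothness of the data. If the moment condition is imposed on the data only, the statement is false (Proposition 2). We therefore prove it under a bias condition that is necessary as well as sufficient. If the additional bound is granted, the bias condition holds and we recover the published result, even for $\alpha(n)=o(n^{-1/2})$ (Proposition 1).

The algebra behind the proof is classical in spirit, and we do not claim it as new. Lemma 1 is a variant of the Feshbach–Schur formula for an eigenpair [4]. Its rank-one term, familiar from deflation, plays the part of the normalizing equation in implicit function arguments [6, 11]. That the error is governed by the action of the perturbation on the eigenvector is known from Davis and Kahan [3] and Osborn [13]. Our contribution is the resulting short proof, together with the sharp condition and the counterexample.

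Section 2 fixes the assumptions and lists the standard facts used. Section 3 defines the estimators. The results are stated in Section 4 and proved in Section 5.

## 2. Theoretical framework

Let $\mathbb H$ be a real, separable, infinite-dimensional Hilbert space. We write $\|\cdot\|_{\mathcal L}$ for the operator norm, $\mathcal L_{HS}$ for the Hilbert–Schmidt operators, and $(a\otimes b)f=\langle f,b\rangle a$. An operator is called invertible if it has a bounded inverse. The arrow $\rightsquigarrow$ denotes convergence in distribution. For vectors and operators, $o_p(1)$ refers to the norm.

Let $X_1,\dots,X_n$ be independent copies of a random element $X$ of $\mathbb H$, with covariance operator $\Sigma$ and sample covariance operator

$$\hat\Sigma=\frac1n\sum_{i=1}^n(X_i-\bar X)\otimes(X_i-\bar X).$$

**Assumption 1.** The operator $\Sigma$ is strictly positive, and its eigenvalues $\lambda_1>\lambda_2>\cdots>0$ are simple.

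**Assumption 2.** The element $X$ satisfies $\mathrm EX=0$ and $\mathrm E\|X\|^4<\infty$.

Let $e_1,e_2,\dots$ be a corresponding orthonormal basis of eigenvectors, and put

$$P_k=e_k\otimes e_k,\qquad Q_k=\sum_{j\ne k}\frac{P_j}{\lambda_k-\lambda_j}.$$

The operator $Q_k$ is bounded because $\lambda_k$ is isolated, and $P_kQ_k=0$. Evaluation on the basis gives

$$(\lambda_kI-\Sigma+P_k)^{-1}=Q_k+P_k.\tag{2.1}$$

Besides the spectral theorem and the theorems of Slutsky and Prokhorov, we use two standard results. The first is the central limit theorem for the sample covariance operator [2]: under Assumption 2,

$$G_n=\sqrt n(\hat\Sigma-\Sigma)\rightsquigarrow\mathbb G\quad\text{in }\mathcal L_{HS},\tag{2.2}$$

where $\mathbb G$ is a centered Gaussian element. The second is Weyl's inequality, a direct consequence of the min–max principle [8, Chapter 4]. For compact nonnegative self-adjoint operators $A$ and $B$, the $k$th largest eigenvalues, counted with multiplicity, differ by at most $\|A-B\|_{\mathcal L}$.

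## 3. Silverman's method in an abstract Hilbert space

As in [10], let $S$ be a bounded, strictly positive, self-adjoint operator, and let $R=S^{-1}$ on the range $\mathcal D$ of $S$. The roughness of $f$ is $\|R^{1/2}f\|^2$. For $\alpha\ge0$, the half-smoothing operator is

$$T_\alpha=(I+\alpha R)^{-1/2},\qquad 0\le T_\alpha\le I.$$

Silverman's sample components successively maximize $\langle f,\hat\Sigma f\rangle/(\|f\|^2+\alpha\|R^{1/2}f\|^2)$, subject to orthogonality in the inner product of the denominator. The substitution $f=T_\alpha g$ turns this ratio into the Rayleigh quotient of $T_\alpha\hat\Sigma T_\alpha$ [10, 12].

Throughout, $\alpha(n)\ge0$ is a nonrandom sequence tending to zero. We write

$$T=T_{\alpha(n)},\qquad A=T\hat\Sigma T.$$

Let $\hat\lambda_k$ be the $k$th largest eigenvalue of $A$. Let $\hat e_k$ be a corresponding unit eigenvector, chosen measurably and with the usual sign convention $\langle\hat e_k,e_k\rangle\ge0$. The $k$th smoothed component is $\hat\gamma_k=T\hat e_k$.

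If $\nu_f$ is the spectral measure of $S$ at $f$, which is carried by $(0,\|S\|_{\mathcal L}]$, then dominated convergence gives

$$\|(I-T_\alpha)f\|^2=\int\Big(1-\sqrt{\tfrac{s}{s+\alpha}}\Big)^2d\nu_f(s)\to0\quad\text{as }\alpha\to0.\tag{3.1}$$

This has two consequences. Since $\sum_j\lambda_j=\mathrm E\|X\|^2<\infty$,

$$\|(I-T)\Sigma\|_{\mathcal L}\le\sum_j\lambda_j\|(I-T)e_j\|\to0.\tag{3.2}$$

Since $\|I-T_\alpha\|_{\mathcal L}\le1$, the convergence in (3.1) is uniform on compact sets. Hence

$$TY_n=Y_n+o_p(1)\quad\text{for every tight sequence }(Y_n)\text{ in }\mathbb H.\tag{3.3}$$

## 4. Asymptotic theory

### 4.1. An exact formula for an eigenpair

**Lemma 1.** *Let $B$ be a bounded operator, $e$ and $u$ unit vectors, and $\lambda,\mu$ real numbers, with $Bu=\mu u$, $\langle u,e\rangle\ge0$ and $|\mu-\lambda|<1$. Suppose that $L=\mu I-B+e\otimes e$ is invertible, and put $x=L^{-1}(B-\lambda I)e$. Then*

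$$\mu=\lambda+\langle x,e\rangle,\qquad u=\frac{e+x}{\|e+x\|}.$$

### 4.2. Asymptotic results for a single component

The bias condition for the $k$th component is

$$\sqrt n\,\|(I-T_{\alpha(n)})e_k\|\to0.\tag{$C_k$}$$

**Theorem 1.** *Let Assumptions 1–2 hold, let $\alpha(n)\to0$, and fix $k\ge1$. Under $(C_k)$,*

$$\sqrt n(\hat\lambda_k-\lambda_k)=\langle G_ne_k,e_k\rangle+o_p(1),\qquad\sqrt n(\hat e_k-e_k)=Q_kG_ne_k+o_p(1),\tag{4.1}$$

*and therefore*

$$\sqrt n(\hat\lambda_k-\lambda_k)\rightsquigarrow\langle\mathbb Ge_k,e_k\rangle\ \text{ in }\mathbb R,\qquad\sqrt n(\hat e_k-e_k)\rightsquigarrow Q_k\mathbb Ge_k\ \text{ in }\mathbb H.\tag{4.2}$$

*Conversely, if both limits in (4.2) hold, then so does $(C_k)$.*

For $k=1$, (4.2) is the conclusion of Theorem 1 of [10]. The smoothed component has the same limit as $\hat e_k$, under either normalization.

**Corollary 1.** *Let Assumptions 1–2 and $(C_k)$ hold, with $\alpha(n)\to0$. Then $\sqrt n(\hat\gamma_k-e_k)=Q_kG_ne_k+o_p(1)$. The same is true with $\hat\gamma_k/\|\hat\gamma_k\|$ in place of $\hat\gamma_k$.*

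### 4.3. Joint asymptotic distributions

**Corollary 2.** *Let Assumptions 1–2 and $(C_1),\dots,(C_K)$ hold, with $K$ fixed and $\alpha(n)\to0$. Then, in $(\mathbb R\times\mathbb H\times\mathbb H)^K$,*

$$\sqrt n\,\big(\hat\lambda_k-\lambda_k,\ \hat e_k-e_k,\ \hat\gamma_k-e_k\big)_{k\le K}\rightsquigarrow\big(\langle\mathbb Ge_k,e_k\rangle,\ Q_k\mathbb Ge_k,\ Q_k\mathbb Ge_k\big)_{k\le K}.$$

### 4.4. The condition on the smoothing parameter

We now compare $(C_k)$ with the rate $\alpha(n)=o(n^{-1})$ assumed in [10].

**Proposition 1.** *Let Assumptions 1–2 hold and fix $k\ge1$.*

(i) *If $e_k$ has finite roughness, that is, $e_k$ lies in the domain of $R^{1/2}$, then $(C_k)$ holds whenever $\alpha(n)=O(n^{-1})$.*

(ii) *Suppose that $e_k\in\mathcal D$, or that $X$ is a mean-square limit of $\mathcal D$-valued random elements $Y_m$ with $\sup_m\mathrm E\|RY_m\|^2<\infty$. Then $(C_k)$ holds whenever $\alpha(n)=o(n^{-1/2})$.*

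(iii) *Condition $(C_k)$ holds for every sequence $\alpha(n)=o(n^{-1})$ if and only if $\|(I-T_\alpha)e_k\|=O(\alpha^{1/2})$ as $\alpha\to0$.*

**Proposition 2.** *There are an operator $S$ and a Gaussian element $X$ satisfying Assumptions 1–2 such that, with $\alpha(n)=n^{-3/2}$,*

$$\sqrt n(\hat\lambda_1-\lambda_1)\to-\infty\quad\text{in probability}.$$

**Remark 1.** Assumption 2 of [10] is worded for "any random element" and contains a fixed bound $M$ on the second moment. No such bound can hold for all random elements, so the wording has to be interpreted.

If it refers to the observed element $X$, it is our Assumption 2, and Proposition 2 contradicts Theorem 1 of [10]. The proof of Lemma 1 in [10], however, also applies the bound $M$ to $RY_\epsilon$, where the elements $Y_\epsilon\in\mathcal D$ approximate $X$. If this is taken to be part of the assumption, it is the second hypothesis of Proposition 1(ii). Theorem 1, Proposition 1 and Corollaries 1–2 of [10] then follow from the results above.

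## 5. Proofs

**Proof of Lemma 1.** By the definitions of $L$ and $x$,

$$Lu=\langle u,e\rangle e,\qquad L(e+x)=(\mu I-B)e+e+(B-\lambda I)e=(1+\mu-\lambda)e.$$

Since $L$ is injective, $\langle u,e\rangle\neq0$ and

$$e+x=\frac{1+\mu-\lambda}{\langle u,e\rangle}\,u.$$

Taking the inner product with $e$ gives the first formula. The coefficient of $u$ is positive, which gives the second. □

**Proof of Theorem 1.** We drop the index $k$. By (2.2) and (3.2),

$$\|A-\Sigma\|_{\mathcal L}\le\|\hat\Sigma-\Sigma\|_{\mathcal L}+2\|(I-T)\Sigma\|_{\mathcal L}=o_p(1),\tag{5.1}$$

so $\hat\lambda=\lambda+o_p(1)$ by Weyl's inequality. Thus $L=\hat\lambda I-A+P$ converges in probability to the invertible operator $\lambda I-\Sigma+P$. The invertible operators form an open set on which inversion is continuous. Hence, with probability tending to one, Lemma 1 applies to $(B,\mu,u)=(A,\hat\lambda,\hat e)$, and (2.1) gives $L^{-1}=Q+P+o_p(1)$.

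Put $b_n=\sqrt n(T-I)e$. Expanding the right side below and using $\Sigma e=\lambda e$, we find

$$\sqrt n(A-\lambda I)e=TG_ne+(T\hat\Sigma+\lambda I)b_n.\tag{5.2}$$

Condition $(C_k)$ says that $b_n\to0$. By (2.2) and (3.3), the right side of (5.2) is then $G_ne+o_p(1)$. The vector $x=L^{-1}(A-\lambda I)e$ of Lemma 1 therefore satisfies

$$\sqrt n\,x=(Q+P)G_ne+o_p(1).$$

Since $\|e+x\|=1+\langle x,e\rangle+O(\|x\|^2)$ as $x\to0$, we have

$$\frac{e+x}{\|e+x\|}=e+(I-P)x+O(\|x\|^2).\tag{5.3}$$

As $PQ=0$, the two formulas of Lemma 1 now give (4.1), and (4.2) follows from (2.2).

*The converse.* Suppose that (4.2) holds, and write $V_n=\sqrt n(\hat\lambda-\lambda)$ and $U_n=\sqrt n(\hat e-e)$. The equation $A\hat e=\hat\lambda\hat e$ shows that the left side of (5.2) equals $(\hat\lambda I-A)U_n+V_ne$. By (2.2) and (3.2), $T\hat\Sigma+\lambda I$ converges in probability to the invertible operator $\Sigma+\lambda I$. Solving (5.2) for $b_n$ and using (5.1) and (3.3), we obtain

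$$b_n=(\Sigma+\lambda I)^{-1}\{(\lambda I-\Sigma)U_n+V_ne-G_ne\}+o_p(1).$$

Each of $U_n$, $V_n$ and $G_ne$ has a centered Gaussian limit. By Prokhorov's theorem, every subsequence has a further subsequence along which the three converge jointly. Along it, $b_n$ converges in distribution to an integrable element with mean zero. A limit in distribution of constants is constant, so this element is $0$. Hence $b_n\to0$. □

**Proof of Corollary 1.** In the same notation, (4.1) and (3.3) give

$$\sqrt n(\hat\gamma-e)=T\sqrt n(\hat e-e)+b_n=QG_ne+o_p(1).$$

For $\hat\gamma/\|\hat\gamma\|$, apply (5.3) with $x=\hat\gamma-e$ and use $(I-P)Q=Q$. □

**Proof of Corollary 2.** By (4.1) and Corollary 1, the left side is, up to $o_p(1)$, the image of $G_n$ under the bounded linear map

$$W\mapsto(\langle We_k,e_k\rangle,\ Q_kWe_k,\ Q_kWe_k)_{k\le K}.$$

The result follows from (2.2). □

**Proof of Proposition 1.** Put $h(\alpha)=\|(I-T_\alpha)e_k\|$. For $s>0$,

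$$0\le1-\sqrt{\frac{s}{s+\alpha}}\le\frac{\alpha}{s+\alpha}\le\min\Big(1,\frac\alpha s\Big).\tag{5.4}$$

(i) By (3.1) and (5.4),

$$\frac{h(\alpha)^2}{\alpha}\le\int\min\Big(\frac1\alpha,\frac{\alpha}{s^2}\Big)\,d\nu_{e_k}(s).$$

The integrand tends to zero as $\alpha\to0$. It is at most $1/s$, whose integral is $\|R^{1/2}e_k\|^2<\infty$. Hence $h(\alpha)^2=o(\alpha)$, which gives the claim.

(ii) It suffices to show that $h(\alpha)=O(\alpha)$. By (3.1) and (5.4), $\|(I-T_\alpha)f\|\le\alpha\|Rf\|$ for $f\in\mathcal D$. This settles the case $e_k\in\mathcal D$. In the other case, let $M=\sup_m\mathrm E\|RY_m\|^2$. Then $\mathrm E\|(I-T_\alpha)Y_m\|^2\le M\alpha^2$, and letting $m\to\infty$ yields

$$\lambda_kh(\alpha)^2\le\sum_j\lambda_j\|(I-T_\alpha)e_j\|^2=\mathrm E\|(I-T_\alpha)X\|^2\le M\alpha^2.$$

(iii) Sufficiency is immediate. If $h(\alpha)$ is not $O(\alpha^{1/2})$, choose positive $a_j\to0$ with $a_j/h(a_j)^2\to0$. By (3.1), the integers $n_j=\lceil h(a_j)^{-2}\rceil$ tend to infinity. After passing to a subsequence, we may take them strictly increasing. Set $\alpha(n_j)=a_j$, and $\alpha(n)=n^{-2}$ for all other $n$. Since $n_ja_j\le a_j/h(a_j)^2+a_j\to0$, we have $\alpha(n)=o(n^{-1})$. But $n_jh(a_j)^2\ge1$, so $(C_k)$ fails. □

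**Proof of Proposition 2.** Take an orthonormal basis $(\varphi_j)$ of $\mathbb H$ and define

$$S\varphi_j=j^{-4}\varphi_j,\qquad e_1=c\sum_{j\ge1}j^{-1}\varphi_j,\qquad c=\sqrt6/\pi.$$

Complete $e_1$ to an orthonormal basis $(e_k)$. Let $X=\sum_k2^{-k/2}Z_ke_k$, where the $Z_k$ are independent standard normal variables. Assumptions 1–2 hold with $\lambda_k=2^{-k}$.

Since $\Sigma\le\lambda_2I+(\lambda_1-\lambda_2)P_1$ and $\|T\|_{\mathcal L}\le1$,

$$\|T\Sigma T\|_{\mathcal L}\le\lambda_2+(\lambda_1-\lambda_2)\|Te_1\|^2=\lambda_1-\tfrac14\big(1-\|Te_1\|^2\big).$$

With $\alpha=n^{-3/2}$ and $m=\lceil\alpha^{-1/4}\rceil\le2n^{3/8}$,

$$1-\|Te_1\|^2=c^2\sum_{j\ge1}\frac1{j^2}\,\frac{\alpha j^4}{1+\alpha j^4}\ge\frac{c^2}2\sum_{j\ge m}\frac1{j^2}\ge\frac{c^2}{2m}\ge\frac{c^2}4\,n^{-3/8}.$$

Finally, $\hat\lambda_1=\|T\hat\Sigma T\|_{\mathcal L}\le\|T\Sigma T\|_{\mathcal L}+\|\hat\Sigma-\Sigma\|_{\mathcal L}$. Therefore

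$$\sqrt n(\hat\lambda_1-\lambda_1)\le\|G_n\|_{\mathcal L}-\frac{c^2}{16}\,n^{1/8},$$

and the right side tends to $-\infty$ in probability by (2.2). □
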